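\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Approximation theory of MIONet on varying domains via hat functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Xiao, Jin and Tang that MIONet approximates continuous mappings with several inputs in metric spaces. The approximant is a weighted average of values of the mapping, and the weights are the hat functions of a uniform grid in the space of discretized inputs. These weights already have the product form of MIONet, so no tensor product theorem or extension theorem is needed. We then derive the second theorem of the same paper, on the convergence of inscribed polygons to polar regions, from one elementary inequality, with the rate $O(1/n)$. Finally, we show that the application to PDEs on varying domains does not need the second theorem at all. The appendix corrects a point in the original statement: the polygons can leave the prescribed class of regions.
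\end{abstract}

\section{Introduction}

Neural operators learn the mapping from the data of a PDE to its solution. Their approximation theory goes back to Chen and Chen \cite{chen}, whose theorem underlies DeepONet \cite{deeponet}. MIONet \cite{mionet} allows several inputs, each in a Banach space with a Schauder basis, and multiplies the outputs of one branch net per input. To make the domain of the PDE an input as well, Xiao, Jin and Tang \cite{xjt} proved an approximation theorem for MIONet on metric spaces satisfying a projection assumption \cite[Theorem 1]{xjt}. They also addressed that assumption for a space of planar star-shaped regions \cite[Theorem 2]{xjt}. Later approximation theorems in this direction \cite{xjt2,godeke,zhu} likewise assume that inputs can be approximately reconstructed from their discretizations. We cite these three papers for their statements, and have not compared their proofs with ours.

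The proof of the first theorem in \cite{xjt} is brief because it starts from the injective tensor product identity
\begin{equation}\label{eq:itp}
C(K_1\times\cdots\times K_m,Y)\cong C(K_1)\hat\otimes_\varepsilon\cdots\hat\otimes_\varepsilon C(K_m)\hat\otimes_\varepsilon Y.
\end{equation}
The resulting scalar factors are then composed with the projections, which is a second approximation. Written in full, this requires two extension steps: the projection of a point of $K_i$ may lie outside $K_i$, and the reconstruction is defined on only part of a Euclidean space. The proof of the second theorem estimates a symmetric difference, a centroid and an auxiliary angle, and uses the law of cosines twice.

Our proof of the first theorem makes a single approximation, by averaging sampled values against a partition of unity. This device is classical; it is behind the Schauder projection and the usual proof of \eqref{eq:itp}, see \cite{ryan}. The closest argument we know is that of Krylov and Penkin \cite{krylov} for Hilbert spaces. They take a finite net, project orthogonally onto its span, choose a partition of unity on the projected set, and finish with the Stone--Weierstrass theorem, treating vector-valued outputs in a further step. A related factorization theorem for linear spaces is in \cite{oliveira}. Here the discretizations are prescribed and may be nonlinear. We use the standard product hat functions, familiar from finite elements and from \cite{yarotsky}, on the space of discretized inputs. This one choice separates the variables and gives globally defined branch functions. The results are the following.
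\begin{itemize}
\item The approximation theorem of \cite{xjt} is proved from compactness and the triangle inequality, under a weaker hypothesis that is also necessary.
\item The convergence of the polygons is proved, with a rate, by applying one inequality twice.
\item The application to varying domains is obtained without polygons, Schauder bases or Dugundji's extension theorem.
\end{itemize}

Section \ref{sec:setup} describes the problem. Section \ref{sec:theory} proves the two theorems and gives the application, and Section \ref{sec:conclusions} concludes. Appendix \ref{app} constructs a reconstruction that stays in the prescribed class of regions.

\section{Problem setup}\label{sec:setup}

The model problem is the Poisson equation
\begin{equation}\label{eq:poisson}
\begin{cases}
-\Delta u=f&\quad\mbox{in }\Omega,\\
u=0&\quad\mbox{on }\partial\Omega,
\end{cases}
\end{equation}
in which both $\Omega$ and $f$ vary. After pulling functions back to the unit disc, one obtains a solution mapping with two inputs, a region and a function. The regions form a metric space with no linear structure.

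In general, let $\G(v_1,\dots,v_m)$ be a continuous mapping with inputs in metric spaces and values in a normed space $Y$. Each input is observed through a finite vector $\phi^i(v_i)$. The task is to approximate $\G$ uniformly on compact sets by sums
\[
\sum_{j=1}^p g_j^1(\phi^1(v_1))\cdots g_j^m(\phi^m(v_m))\,u_j,
\]
with continuous real functions $g_j^i$ and $u_j\in Y$. In MIONet, the branch nets represent the $g_j^i$ and the trunk net represents the $u_j$.

\section{Theory and method}\label{sec:theory}

\subsection{MIONet on metric spaces}

The hypothesis used in \cite{xjt} is the following, where $\kappa(q)$ is the dimension of the $q$th discretization.

\begin{assumption}[projection assumption]\label{ass}
The metric space $(X,d)$ is equipped with continuous mappings $\phi_q:X\to\R^{\kappa(q)}$ and $\psi_q:\phi_q(X)\to X$ such that $P_q:=\psi_q\circ\phi_q$ tends to the identity uniformly on compact sets as $q\to\infty$.
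\end{assumption}

\noindent If $\phi_q(x)=\phi_q(y)$, then $P_q(x)=P_q(y)$, so $d(x,y)\le d(x,P_q(x))+d(y,P_q(y))$. Hence Assumption~\ref{ass} implies
\begin{equation}\label{eq:sep}
\lim_{q\to\infty}\ \sup\{d(x,y): x,y\in K,\ \phi_q(x)=\phi_q(y)\}=0\quad\mbox{for every compact }K\subset X.
\end{equation}
The supremum is known in optimal recovery as the diameter of information \cite{traub}. We use only \eqref{eq:sep} and the continuity of $\phi_q$.

\begin{theorem}[approximation theorem]\label{thm:approx}
For $1\le i\le m$, let $X_i$ be a metric space with continuous mappings $\phi^i_q:X_i\to\R^{\kappa_i(q)}$ satisfying \eqref{eq:sep}, and let $K_i\subset X_i$ be compact. Let $K$ be $K_1\times\cdots\times K_m$ or a closed subset of it, let $Y$ be a normed space, and let $\G:K\to Y$ be continuous. Then for every $\epsilon>0$ and all sufficiently large $q_1,\dots,q_m$, there are a positive integer $p$, functions $g_j^i\in C(\R^{\kappa_i(q_i)})$ and vectors $u_j\in Y$ such that
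\begin{equation}\label{eq:approx}
\sup_{v\in K}\norm{\G(v)-\sum_{j=1}^p g_j^1(\phi^1_{q_1}(v_1))\cdots g_j^m(\phi^m_{q_m}(v_m))\,u_j}_Y<\epsilon.
\end{equation}
In particular, this holds when each $X_i$ satisfies Assumption \ref{ass}.
\end{theorem}

\begin{proof}
We may assume $K\ne\emptyset$. Put $\Phi(v):=(\phi^1_{q_1}(v_1),\dots,\phi^m_{q_m}(v_m))\in\R^N$ and
\[
E:=\{(v,w)\in K\times K:\norm{\G(v)-\G(w)}_Y\ge\epsilon/2\}.
\]
The set $E$ is compact and misses the diagonal, so $\max_i d(v_i,w_i)$ has a positive lower bound on $E$. By \eqref{eq:sep}, for all large $q_1,\dots,q_m$ we therefore have $\Phi(v)\ne\Phi(w)$ on $E$. Fix such $q_i$. By compactness again, there is $h>0$ with $\norm{\Phi(v)-\Phi(w)}_\infty\ge2h$ on $E$.

The hat functions
\[
\Lambda_k(z):=\prod_{l=1}^N\max\{0,\,1-|z_l/h-k_l|\},\qquad k\in\Z^N,
\]
are nonnegative and sum to $1$, and $\Lambda_k(z)>0$ only if $\norm{z-hk}_\infty<h$. Since $\Phi(K)$ is bounded, the set $J$ of those $k$ with $\Lambda_k\circ\Phi\not\equiv0$ on $K$ is finite. For each $k\in J$ choose $a_k\in K$ with $\Lambda_k(\Phi(a_k))>0$. If $v\in K$ and $\Lambda_k(\Phi(v))>0$, then $\norm{\Phi(v)-\Phi(a_k)}_\infty<2h$, so $(v,a_k)\notin E$. Thus for every $v\in K$,
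\[
\norm{\G(v)-\sum_{k\in J}\Lambda_k(\Phi(v))\,\G(a_k)}_Y\le\sum_{k\in J}\Lambda_k(\Phi(v))\norm{\G(v)-\G(a_k)}_Y\le\frac\epsilon2.
\]
Grouping the $N$ factors of $\Lambda_k$ by input gives $\Lambda_k(\Phi(v))=g_k^1(\phi^1_{q_1}(v_1))\cdots g_k^m(\phi^m_{q_m}(v_m))$. This is \eqref{eq:approx} with $u_k=\G(a_k)$.
\end{proof}

\noindent Condition \eqref{eq:sep} is necessary for this conclusion. Take $m=1$, $Y=C(K)$ and the isometry $\G(x)=d(x,\cdot)$. Then \eqref{eq:approx} forces $d(x,y)<2\epsilon$ whenever $x,y\in K$ have the same discretization.

\subsection{Polar regions and inscribed polygons}

We next recall the regions studied in \cite{xjt}. Write $e(\theta):=(\cos\theta,\sin\theta)$.

\begin{definition}
An open set $\Omega\subset\R^2$ with centroid $c_\Omega$ is a \textbf{polar region} if
\[
\Omega=\{c_\Omega+te(\theta):\theta\in\R,\ 0\le t<b_\Omega(\theta)\}
\]
for a positive, $2\pi$-periodic Lipschitz function $b_\Omega$.
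\end{definition}

\noindent Fix $L\geq 0$, and let $U$ be the set of polar regions for which $b_\Omega$ is $L$-Lipschitz. The distance between any two polar regions is
\[
d_U(\Omega,\Omega'):=|c_\Omega-c_{\Omega'}|+\norm{b_\Omega-b_{\Omega'}}_\infty.
\]
With $\theta_i:=2\pi i/n$, the discretization is the Lipschitz mapping
\[
\phi_n(\Omega):=(x_0,\dots,x_{n-1})\in\R^{2n},\qquad x_i:=c_\Omega+b_\Omega(\theta_i)e(\theta_i).
\]
For $n\ge3$, let $P_n(\Omega)$ be the open polygon with successive vertices $x_0,\dots,x_{n-1},x_n=x_0$. The next theorem gives the limit asserted in \cite[Theorem 2]{xjt}. As in that paper, we estimate first the centroid and then the boundary.

\begin{theorem}\label{thm:polygon}
Let $K\subset U$ be compact. There are $n_0$ and $C$ such that, for all $n\ge n_0$ and $\Omega\in K$, the polygon $P_n(\Omega)$ is a polar region and
\[
d_U(\Omega,P_n(\Omega))\le C/n.
\]
\end{theorem}

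\begin{proof}
By compactness, $0<r\le b_\Omega\le R$ for all $\Omega\in K$, with constants $r,R$. Below, implied constants and the meaning of ``large $n$'' depend only on $r,R,L$. Fix $\Omega\in K$, translate it so that $c_\Omega=0$, and write $b:=b_\Omega$ and $\Pi:=P_n(\Omega)$.

Let $t\ge0$, and let $\delta$ be the distance from $te(\theta)$ to a boundary point $b(\theta')e(\theta')$, where $|\theta-\theta'|\le\pi$. Then $|t-b(\theta')|\le\delta$, and so
\[
\tfrac{2r}{\pi}|\theta-\theta'|\le b(\theta')\,|e(\theta)-e(\theta')|\le|b(\theta')-t|+\delta\le2\delta.
\]
Hence $|t-b(\theta)|\le\delta+L|\theta-\theta'|\le A\delta$, where $A:=1+\pi L/r$. The edges of $\Pi$ have endpoints on $\partial\Omega$ and length at most $\ell:=2\pi(L+R)/n$. Therefore, for every $z\in\R^2$ and $t\ge 0$,
\begin{equation}\label{eq:key}
z+te(\theta)\in\partial\Pi\quad\Longrightarrow\quad|t-b(\theta)|\le A(\ell+|z|).
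\end{equation}

First take $z=0$. The polygon is made of the triangles $0x_ix_{i+1}$, so it has a radial function $\rho$ about $0$, and \eqref{eq:key} gives $\rho=b+O(1/n)$. Since $c_\Omega=0$ means $\int_0^{2\pi}b^3e\,d\theta=0$, the centroid of $\Pi$ is
\[
s=\frac{\frac13\int_0^{2\pi}(\rho^3-b^3)\,e\,d\theta}{\frac12\int_0^{2\pi}\rho^2\,d\theta}=O(1/n).
\]
Now take $z=s$. Provided that $\Pi$ is a polar region, \eqref{eq:key} gives
\[
d_U(\Omega,\Pi)\le|s|+A(\ell+|s|)=O(1/n).
\]

It remains to check the proviso, which is left implicit in \cite{xjt}. For large $n$ and every $z$ on the segment $[0,s]$,
\[
\det(x_i-z,x_{i+1}-z)=\det(x_i,x_{i+1})-\det(z,x_{i+1}-x_i)\ge r^2\sin(2\pi/n)-|s|\ell>0.
\]
So $[0,s]$ misses $\partial\Pi$, which therefore winds once around $s$. The same inequality shows that the polar angle about $s$ increases strictly along every edge. Thus each ray from $s$ meets $\partial\Pi$ exactly once. The resulting radial function is continuous, and it is smooth on the closed angular interval of each edge, because the line of that edge misses $s$. Hence it is Lipschitz.
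\end{proof}

\noindent In \cite{xjt} this limit is also described as saying that $U$ satisfies Assumption \ref{ass}. That reading additionally requires $P_n(U)\subset U$, which fails. Appendix \ref{app} gives an example, and proves that $U$ does satisfy Assumption \ref{ass} with the same $\phi_n$ and a different reconstruction.

\subsection{Method for varying domains}

Let $D$ be the closed unit disc, and define the homeomorphism $T_\Omega:D\to\overline\Omega$ by $T_\Omega(te(\theta)):=c_\Omega+tb_\Omega(\theta)e(\theta)$. Following \cite{xjt}, we give $X:=\bigsqcup_{\Omega\in U}C(\overline\Omega)$ the metric for which the bijection
\[
\sigma:X\to U\times C(D),\qquad f_\Omega\mapsto(\Omega,f_\Omega\circ T_\Omega),
\]
is an isometry, the product carrying the sum metric. Fix a dense sequence $y_1,y_2,\dots$ in $D$, and discretize $f\in C(D)$ by $S_q(f):=(f(y_1),\dots,f(y_q))$. As in \cite{xjt}, the continuity of the solution mapping of a problem such as \eqref{eq:poisson} is taken as a hypothesis.

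\begin{corollary}\label{cor}
Let $K\subset X$ be compact, and let $\G:K\to X$ be continuous with $\G(f_\Omega)\in C(\overline\Omega)$ for every $f_\Omega\in K$. For every $\epsilon>0$ and all large $n,q$, there are finitely many $g_j^1\in C(\R^{2n})$, $g_j^2\in C(\R^q)$ and $u_j\in C(D)$ such that
\[
\sup_{f_\Omega\in K}\norm{\G(f_\Omega)-\sum_j g_j^1(\phi_n(\Omega))\,g_j^2(S_q(f_\Omega\circ T_\Omega))\,u_j\circ T_\Omega^{-1}}_{C(\overline\Omega)}<\epsilon.
\]
\end{corollary}

\begin{proof}
We verify \eqref{eq:sep} for both inputs. For $n\ge3$, the vector $\phi_n(\Omega)$ determines $c_\Omega$, as the intersection of the lines $x_0+\R e(\theta_0)$ and $x_1+\R e(\theta_1)$. It therefore determines every $b_\Omega(\theta_i)$. Each angle is within $\pi/n$ of some $\theta_i$, so $\phi_n(\Omega)=\phi_n(\Omega')$ implies $d_U(\Omega,\Omega')\le2\pi L/n$.

For compact $F\subset C(D)$ and $\delta>0$, the compact sets
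\[
\{(f,g)\in F\times F:\norm{f-g}_\infty\ge\delta,\ S_q(f)=S_q(g)\}
\]
decrease with $q$ and have empty intersection, so they are eventually empty.

Now apply Theorem \ref{thm:approx} to the mapping $\sigma(f_\Omega)\mapsto\G(f_\Omega)\circ T_\Omega$ on $\sigma(K)$, which is a closed subset of the product of its two compact projections.
\end{proof}

\noindent The proof does not use Theorem \ref{thm:polygon}. Continuous coefficients and boundary values can be added as further inputs, since the argument for $S_q$ applies equally to $C(\partial D)$.

\section{Conclusions}\label{sec:conclusions}

The approximation theorem for MIONet on metric spaces needs only that inputs with the same discretization be close. Once this is known, the hat functions of one grid give the approximant directly in product form. For polar regions the condition is immediate from the Lipschitz bound, so Theorem~\ref{thm:approx} and Corollary~\ref{cor} form a complete proof of the approximation result for varying domains. The convergence of the inscribed polygons is an independent geometric fact, and follows from \eqref{eq:key}. Like the original theorem, Theorem \ref{thm:approx} is qualitative and gives no efficient bound on the number of terms.

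\appendix
\section*{Appendix}

\section{A reconstruction with values in $U$}\label{app}

A disc of any radius $R$ belongs to $U$. Its inscribed regular $n$-gon has the same centroid, and has radial function $R\cos(\pi/n)/\cos(\theta-\pi/n)$ on $[0,2\pi/n]$. The Lipschitz constant of this function is $R\tan(\pi/n)$, which exceeds $L$ for large $R$. So $P_n(U)\not\subset U$ for every $n\ge3$. Nothing in Section \ref{sec:theory} depends on this inclusion, but the remaining assertion of \cite[Theorem 2]{xjt} can be restored as follows.

\begin{proposition}
There are continuous mappings $\tilde\psi_n:\phi_n(U)\to U$ such that
\[
\sup_{\Omega\in K}d_U(\Omega,\tilde\psi_n(\phi_n(\Omega)))=O(1/n)
\]
for every compact $K\subset U$. In particular, $U$ satisfies Assumption \ref{ass}.
\end{proposition}

\begin{proof}
For $n\le2$ take a constant mapping. For $n\ge3$, the proof of Corollary \ref{cor} recovers $c_\Omega$ and the radii $b_\Omega(\theta_i)$ continuously from $\phi_n(\Omega)$. Let $\beta$ be the periodic piecewise linear interpolant of these radii in the variable $\theta$. It is $L$-Lipschitz, and $\mu:=\min\beta>0$. Put
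\[
a:=\frac1\pi\int_0^{2\pi}\beta^3e\,d\theta,\qquad
\gamma:=(\beta^3+|a|-a\cdot e)^{1/3},\qquad
\lambda:=\frac{L}{L+|a|/(3\mu^2)}.
\]
If $L=0$, then $a=0$ and we set $\lambda:=1$. Define
\[
\tilde\psi_n(\phi_n(\Omega)):=\{c_\Omega+te(\theta):\theta\in\R,\ 0\le t<\lambda\gamma(\theta)\}.
\]
Since $\int_0^{2\pi}\gamma^3e\,d\theta=\pi a-\pi a=0$, this region has centroid $c_\Omega$. Since $\gamma\ge\beta\ge\mu$, the function $\gamma$ is Lipschitz, and almost everywhere
\[
|\gamma'|\le\frac{3\beta^2L+|a|}{3\gamma^2}\le L+\frac{|a|}{3\mu^2}.
\]
Thus $\lambda\gamma$ is $L$-Lipschitz and the region lies in $U$. The formulas show that $\lambda\gamma$ depends continuously on the radii in the uniform norm, so $\tilde\psi_n$ is continuous.

For $\Omega\in K$, with $r,R$ as in the proof of Theorem \ref{thm:polygon}, we have $r\le\beta\le R$ and $\norm{\beta-b_\Omega}_\infty\le2\pi L/n$. Hence
\[
a=\frac1\pi\int_0^{2\pi}(\beta^3-b_\Omega^3)\,e\,d\theta=O(1/n).
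\]
It follows that $\gamma=\beta+O(1/n)$ and $\lambda=1+O(1/n)$, so $\norm{\lambda\gamma-b_\Omega}_\infty=O(1/n)$ uniformly on $K$.
\end{proof}

\end{document}
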